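\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\expect}{\mathrm{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\conv}{conv}

\title{Ambiguities of Dictionary Learning for Sparse Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which dictionaries can be told apart from noisy combinations of $s$ of their $p$ atoms with Gaussian coefficients. For unit-norm atoms, uniformly random supports and any $s<p$, there is exactly one ambiguity besides signs and permutations: if $p=2s$, a tight frame of a plane generates the same data as its quarter turn. No incoherence is assumed, and $s$ may exceed the signal dimension. The local minimax risk therefore obeys a dichotomy. Around a reference dictionary without parallel atoms it is of order $1/N$, unless that dictionary consists of $s\ge 3$ orthonormal bases of one plane. In that case no number $N$ of observations is appreciably better than none. We also show that a dictionary of rank at least three without parallel atoms remains identifiable when its size, its column norms, the sparsity, the (positive) support probabilities and the noise covariance are all unknown. In rank two, with uniform supports, the ambiguities of this blind problem are given by conjugate diameters of conics.
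\end{abstract}

\section{Introduction}

Suppose that we are given $N$ independent copies $y_1,\dots,y_N$ of the random vector
\begin{equation}\label{model}
y=Dx+w\in\R^m .
\end{equation}
The columns $d_1,\dots,d_p$ of the unknown dictionary $D$ are called atoms. The vector $x$ has exactly $s$ nonzero entries, which are Gaussian and sit at random positions, and $w$ is Gaussian noise. Jung, Eldar and G\"ortz \cite{JEG14} proved a lower bound on the minimax risk of estimating $D$ in this model. They note that the order and the signs of the atoms cannot be learned, and avoid this difficulty by confining $D$ to a small ball. They also expect accurate learning to require the compressed sensing condition
\begin{equation}\label{cs}
m\ge c_0\,s\log(p/s).
\end{equation}
Their bound makes no incoherence assumption on $D$. We ask, in the same generality, \emph{whether order and signs are all that is lost}.

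\emph{State of the Art:}
The lower bound of \cite{JEG14} was extended in \cite{JEG16,SBS}. Uniqueness theorems for sparse coding \cite{GTC,AEB,HS,GH} rest on the subspaces spanned by the supports, and so they need $s<m$. Local guarantees for specific learning criteria \cite{GJB,Schnass} assume incoherence and reach at most a sparsity of the order of $m$. The method of \cite{BKS} needs no incoherence, but it gives an approximation of $D$ for small $s/p$.

More is known when the entries of $x$ are independent, because \eqref{model} is then an instance of independent component analysis \cite{EK}. The closest result is due to Peng \cite{Peng}. For Bernoulli--Gaussian coefficients, it shows that every dictionary is identifiable, even with repeated atoms and unknown noise covariance, and it gives the minimax rates when atoms nearly collide. The proof starts from the factorization of the characteristic function over the atoms. For fixed $s$ there is no such factorization. We will see that the conclusion also fails.

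\emph{Contribution:}
We list all pairs of dictionaries that generate the same distribution in the model of \cite{JEG14}, for all $m\ge2$ and all $s<p$. We then solve the same problem for dictionaries without parallel atoms when the model parameters are unknown. As a consequence, \eqref{cs} is necessary neither for consistency nor for a risk of order $1/N$. On the other hand, there are reference dictionaries around which no ball is small enough to remove the ambiguity, and we find all of those without parallel atoms.

\emph{Outline of the Paper:}
Section \ref{sec_problem} defines the models and turns identifiability into a question about sums of rank-one matrices. The results are stated in Section \ref{sec_main} and proved in Section \ref{sec_proof}. Section \ref{sec_examples} contains examples.

\emph{Notation:}
We put $P_j=d_jd_j^T$ and $P_S=\sum_{j\in S}P_j$. We write $D\simeq D'$ if the dictionaries agree up to order and signs of the columns, that is, if they have the same multiset $\{P_j\}$. A dictionary is \emph{simple} if its columns are nonzero and pairwise non-parallel. For a two-dimensional subspace $E\subseteq\R^m$, we denote by $\Pi_E$ the orthogonal projector onto $E$ and by $J$ a rotation of $E$ by $90^\circ$. The pseudoinverse of $M$ is $M^+$. The \emph{direction space} of a convex set is the span of the differences of its points.

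\section{Problem Formulation}\label{sec_problem}

\subsection{The Identification Problem}

Throughout, $m\ge2$ and $1\le s<p$. (For $s=p$ the data depend only on $DD^T$.)

In the \emph{standard model} of \cite{JEG14}, $D$ belongs to the set $\cD$ of $m\times p$ matrices with unit-norm columns. The support of $x$ is uniform among the $s$-subsets of $\{1,\dots,p\}$. Given the support, the nonzero entries are i.i.d.\ $\mathcal N(0,\sigma_a^2)$. The noise $w\sim\mathcal N(0,\sigma^2I)$ is independent of $x$. The parameters $p$, $s$ and $\sigma_a,\sigma>0$ are known. We rescale so that $\sigma_a=1$, and put $\mathrm{SNR}=\sigma^{-2}$. Atoms may be repeated, and we do not require $p\ge m$.

The local minimax risk of \cite{JEG14} is
\[
\varepsilon=\inf_{\widehat D}\sup_{D\in\cX(D_0,r)}\expect\fro{\widehat D-D}^2,
\qquad \cX(D_0,r)=\{D\in\cD:\fro{D-D_0}\le r\}.
\]
For the global problem we use the distance $\rho(D,D')=\min_{D''\simeq D'}\fro{D-D''}$ and the risk
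\[
\varepsilon_\mu=\inf_{\widehat D}\sup_{D\in\cD_\mu}\expect\,\rho(\widehat D,D)^2,
\qquad \cD_\mu=\{D\in\cD:\max_{i\ne j}|d_i^Td_j|\le\mu\},
\]
whenever $\cD_\mu$ is nonempty. Note that $\cD_1=\cD$.

A \emph{blind model} is a quadruple $(D,s,\omega,C)$, all of which is unknown. Here $D$ is a simple dictionary with any number $p>s$ of columns, of arbitrary norms. The support has a distribution $\omega$ that gives positive probability to every $s$-subset and to no other set. The nonzero coefficients are i.i.d.\ $\mathcal N(0,1)$, and $w\sim\mathcal N(0,C)$ with $C\succeq0$. Atom-dependent coefficient variances are absorbed in the column norms.

\subsection{Convex Geometry of Dictionary Learning}

In both models $y$ is a Gaussian mixture, with characteristic function
\[
\varphi(t)=\sum_{|S|=s}\omega(S)\exp\big(-t^T(C+P_S)t/2\big).
\]
We use the identifiability of Gaussian mixtures \cite{YS} in the following form.

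\begin{lemma}\label{lem_indep}
Let $X_1,\dots,X_n$ be distinct symmetric matrices and $f_1,\dots,f_n$ polynomials. If $\sum_if_i(t)\exp(-t^TX_it/2)$ vanishes identically, then every $f_i$ is zero.
\end{lemma}
\begin{proof}
Discard the zero polynomials and suppose that some remain. Choose $t$ such that the numbers $t^TX_it$ are distinct and all $f_i(t)\neq0$. Along the ray through $t$, the term with the smallest $t^TX_it$ eventually dominates the others.
\end{proof}

Let $A=\{P_1,\dots,P_p\}$. Write $\nu(A,s)$ for the distribution of $P_S$ under uniform $S$, and put
\[
K(A,s)=\conv\{P_S:|S|=s\}.
\]
By Lemma \ref{lem_indep}, the distribution of $y$ determines the polytope $C+K(A,s)$. For uniform supports it carries the same information as the translate of $\nu(A,s)$ by $C$.

Recovering a multiset from its $s$-fold sums is a problem posed by Moser in 1957; see the survey \cite{Fomin}. For multisets of numbers, recovery can fail whenever $p=2s$, by reflection in the mean. It can also fail for $s=2$ when $p$ is a power of two \cite{SS}, and for sporadic pairs such as $(p,s)=(27,3)$, $(486,3)$ and $(12,4)$ \cite{Fomin,IK}. The classical approach by power sums breaks down at the integer zeros of the Moser polynomials, for which no complete description is known to us.

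We avoid power sums of general $s$-fold sums and work with the faces of $K(A,s)$. This is the $s$-set polytope of $A$, whose face structure is known from discrete geometry \cite{EVW,AW}. The new ingredient is the rigidity that the rank-one constraint imposes on its faces.

\section{A Classification of the Ambiguities}\label{sec_main}

\begin{theorem}\label{thm_standard}
In the standard model, two dictionaries $D,D'\in\cD$ generate the same distribution if and only if $D'\simeq D$, or
\begin{equation}\label{twin}
p=2s,\qquad DD^T=s\,\Pi_E\ \text{ for a plane }E,\qquad D'\simeq JD .
\end{equation}
Such a pair with $D'\not\simeq D$ exists if and only if $p=2s\ge6$.
\end{theorem}

Of all the exceptions in Moser's problem, only the reflection survives, and only for dictionaries of rank two. The next result shows that in higher rank the model parameters need not be known.

\begin{theorem}\label{thm_blind}
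Let the blind models $(D,s,\omega,C)$ and $(D',s',\omega',C')$ generate the same distribution.
\begin{itemize}
\item[(a)] If $\rank D\ge3$, then $D'\simeq D$, $s'=s$ and $C'=C$.
\item[(b)] Let $\rank D=2$ and let $\omega,\omega'$ be uniform. Then $D'$ also has $p$ columns. Either the conclusion of (a) holds, or there is a symmetric matrix $M$ with the same range as $D$ such that $d_j^TM^+d_j=1$ for all $j$ and, after renumbering, one of the following holds:
\begin{align}
&M\succeq0, && P_j'=M-P_j, && s'=p-s, && C'=C+DD^T-(p-s)M;\label{ell}\\
&M\text{ is indefinite}, && P_j'=P_j-M, && s'=s, && C'=C+sM.\label{hyp}
\end{align}
Conversely, every such $M$ defines a model with the same distribution, provided that $C'\succeq0$.
\end{itemize}
\end{theorem}

In (b) the atoms lie on a centered ellipse or hyperbola, and $d_j'$ is the semi-diameter conjugate to $d_j$. Some hypotheses of the kind made here are unavoidable. With parallel atoms of different lengths the blind problem contains Moser's problem for numbers. If two atoms were always active together, only the sum $P_i+P_j$ would matter.

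\begin{theorem}\label{thm_risk}
Consider the standard model with fixed $m$, $p$, $s$ and $\mathrm{SNR}$.
\begin{itemize}
\item[(a)] Let $D_0\in\cD$ be simple. If $p=2s\ge6$ and the columns of $D_0$ form $s$ orthonormal bases of one plane, then for all $N$ and all $0<r\le1$,
\begin{equation}\label{floor}
(1-r^2/8)\,r^2\le\varepsilon\le r^2 .
\end{equation}
In every other case there is an $r_0>0$ such that $\varepsilon=\Theta(1/N)$ for each fixed $r\in(0,r_0]$.
\item[(b)] If $p=2s\ge6$, then $\varepsilon_1$ is bounded away from zero. Otherwise $\varepsilon_1\to0$ as $N\to\infty$, and $\varepsilon_\mu=O(1/N)$ for every $\mu<1$.
\end{itemize}
\end{theorem}

The upper bound in \eqref{floor} is achieved by the estimator that ignores the data and returns $D_0$. At the exceptional dictionaries this estimator is thus minimax up to the factor $1-r^2/8$, at any sample size and any SNR. These dictionaries lie outside the parameter range of the lower bound in \cite{JEG14}.

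Everywhere else the $1/N$ law holds without \eqref{cs}. It holds, for instance, with $m=2$, $p=1000$ and $s=999$, where no individual coefficient vector can be recovered. The constants in Theorem \ref{thm_risk} depend on the fixed parameters and on $D_0$ or $\mu$. We make no claim about their growth with the dimensions.

\section{Proof of the Main Results}\label{sec_proof}

We first show that in rank at least three every edge of $K(A,s)$ lies in a face that reveals three atoms. In rank two a face can have a second interpretation. The main work is then to show that this interpretation is taken everywhere or nowhere. A linearized form of the argument yields the risk bounds.

\subsection{Faces, and Dictionaries of Rank at Least Three}

A \emph{configuration} is a finite list of positive semidefinite rank-one matrices in which proportional members are equal. Both models produce configurations, and simple dictionaries produce configurations without repetition. For a face $F$ of $K(A,s)$ of positive dimension, let $A_F$ consist of the members of $A$ that occur in some, but not all, of the $s$-subsets whose sum lies in $F$.

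\begin{lemma}\label{lem_faces}
Let $A$ be a configuration of size $p>s$ with at least two distinct members.
\begin{itemize}
\item[(i)] For each face $F$ of positive dimension there is an $n$ with $1\le n<|A_F|$ such that the subsets with sum in $F$ consist of a fixed part and an arbitrary $n$-subset of $A_F$. Hence $F$ is a translate of $K(A_F,n)$, its direction space is spanned by the differences of $A_F$, and $\nu(A,s)$ conditioned on $F$ is a translate of $\nu(A_F,n)$.
\item[(ii)] A vertex determines how many copies of each matrix are used in it. For a matrix of multiplicity $k$, this number has minimum $\max(0,k-p+s)$ and maximum $\min(k,s)$ over the vertices.
\item[(iii)] Every member of $A$ is a vertex of $\conv A$. For each edge $e$, the list $A_e$ has exactly two distinct members. Every member of $A$ belongs to some $A_e$.
\end{itemize}
\end{lemma}
\begin{proof}
Let the linear functional $\ell$ be minimized exactly on a given face, and let $h$ be the $s$th smallest value of $\ell$ on $A$. The minimizing subsets consist of all members with $\ell<h$ and any $n\ge1$ of the members with $\ell=h$, for a fixed $n$. The face is a vertex exactly when the members with $\ell=h$ are all used or all equal. Otherwise they form $A_F$. This proves (i) and the first claim of (ii).

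The functional $X\mapsto\trace X-d^TXd/\|d\|^2$ vanishes at the member $dd^T$ and is positive at the other members. Generic small perturbations of it and of its negative give the two extreme counts in (ii). It also shows that each member is a vertex of $\conv A$. So no three distinct members are collinear, and $A_e$ has two distinct members. Since $k<p$, the two extreme counts differ. The graph of a polytope is connected, so the count changes along some edge.
\end{proof}

When $K(B,s')$ is a translate of $K(A,s)$, we identify their faces.

\begin{lemma}\label{lem_rigid}
Let $A,B$ be configurations such that $K(B,s')$ is a translate of $K=K(A,s)$. If the atoms of $A$ span at least three dimensions, then for every edge $e$ there is a $\lambda>0$ with $B_e=\lambda A_e$ as sets.
\end{lemma}
\begin{proof}
For non-parallel atoms, $P_i-P_j$ has rank two and range $\spn(d_i,d_j)$. Let $P_1,P_2$ be the members of $A_e$ and $E=\spn(d_1,d_2)$. The direction space of $K$ contains a matrix whose range is not in $E$. It is spanned by the direction spaces of the two-dimensional faces containing $e$, as one sees by projecting along $e$. So one such face $F$ has a member $P_3\in A_F$ with $d_3\notin E$. Its direction space is
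\[
L=\{c_1P_1+c_2P_2+c_3P_3:\ c_1+c_2+c_3=0\}.
\]
The range of an element of $L$ is spanned by the $d_i$ with $c_i\ne0$. Thus $L$ contains matrices of rank three, and its matrices of rank two have only the three ranges $\spn(d_i,d_j)$.

The differences of $B_F$ also span $L$. Therefore the two members of $B_e$ extend to three members $Q_1,Q_2,Q_3$ of $B_F$ with linearly independent atoms. Their three differences lie in $L$ and have distinct two-dimensional ranges. Intersecting these ranges gives $Q_i=\lambda_iP_i$ after renumbering. Now $Q_i-Q_j\in L$ forces $\lambda_i=\lambda_j$. Finally, the direction of $e$ has range $E$, so the members of $B_e$ are $Q_1$ and $Q_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_blind}(a)]
Let $A,B$ be the configurations of $D,D'$. By Lemma \ref{lem_indep}, $C+K(A,s)=C'+K(B,s')$. There are no repetitions, so the vector of an edge $e$ is the difference of the two members of $A_e$, and also of $B_e$. Hence $\lambda=1$ in Lemma \ref{lem_rigid}, and $A_e=B_e$ for all edges. Lemma \ref{lem_faces}(iii) gives $A=B$. If $\ell$ is minimized exactly on $e$, then $s-1$ members of $A$ have a smaller value of $\ell$ than those of $A_e$. So $s'=s$, and then $C'=C$.
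\end{proof}

\subsection{Partial Reflections, and the Standard Model}

For a list $X$ of $p=2s$ points in a real vector space, let $\nu^\circ(X)$ be the distribution of $\sum_{j\in S}X_j-\sum_{j\notin S}X_j$ for a uniform $s$-subset $S$. It is obtained from $\nu(X,s)$ by centering and doubling. Clearly $\nu^\circ(-X)=\nu^\circ(X)$. The next lemma says that reflecting only a part of $X$ can be detected. We call a list \emph{symmetric} if it equals its negative as a multiset.

\begin{lemma}\label{lem_flip}
Let $X_0,X_1$ be lists of total size $p=2s$.
\begin{itemize}
\item[(a)] If $\nu^\circ(X_0\cup X_1)=\nu^\circ(X_0\cup-X_1)$, then $X_0$ or $X_1$ is symmetric.
\item[(b)] Let $X_1=X_1(\delta)$ consist of pairs $\pm h_j+\delta z_j$, where the points $\pm h_j$ are all distinct. If the characteristic function of $\nu^\circ(X_0\cup X_1(\delta))$ has derivative zero at $\delta=0$, then $X_0$ is symmetric or all $z_j$ vanish.
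\end{itemize}
\end{lemma}
\begin{proof}
At a linear functional $\ell$, the characteristic function of $\nu^\circ(X)$ is a constant multiple of
\[
\Phi(x)=\frac1{2\pi}\int_0^{2\pi}\prod_{j=1}^p\cos(\theta+x_j)\,d\theta,\qquad x_j=\ell(X_j).
\]
Define a linear functional on polynomials in $u$ by $\Lambda(u^n)=\frac1{2\pi}\int_0^{2\pi}\cos^{p-n}\theta\sin^n\theta\,d\theta$ for $n\le p$, and $\Lambda(u^n)=0$ for $n>p$. These values are nonnegative, they vanish for odd $n$, and $\Lambda(u^2)>0$. With $f_x(u)=\prod_j(1+u\tan x_j)$ we have $\Phi(x)=\Lambda(f_x)\prod_j\cos x_j$ for small $x$.

Split $x=(\xi,\eta)$ according to $X_0$ and $X_1$, and put $O_\xi(u)=f_\xi(u)-f_\xi(-u)$. As $\Lambda$ annihilates odd polynomials,
\[
\Phi(\xi,\eta)-\Phi(\xi,-\eta)=\tfrac12\,\Lambda(O_\xi O_\eta)\prod_j\cos x_j .
\]
Expand $2\operatorname{artanh}(u\tan t)=\sum_{k\text{ odd}}c_k(u)t^k$. All odd Taylor coefficients of $\tan$ are positive. So each polynomial $c_k$ has nonnegative coefficients and a positive linear coefficient. Let $\psi_k(\xi)=\sum_j\xi_j^k$ and $L_\xi=\sum_{k\text{ odd}}c_k(u)\psi_k(\xi)$. Then $O_\xi=f_\xi(-u)(e^{L_\xi}-1)$, which is $L_\xi$ times a power series in $\xi$ with constant term one. We obtain an identity of formal power series,
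\begin{equation}\label{series}
\Phi(\xi,\eta)-\Phi(\xi,-\eta)=\sum_{k,l\text{ odd}}\psi_k(\xi)\psi_l(\eta)\,G_{kl}(\xi,\eta),
\qquad G_{kl}(0,0)=\tfrac12\Lambda(c_kc_l)>0 .
\end{equation}

(a) If neither list is symmetric, then for generic $\ell$ neither $\xi$ nor $\eta$ is symmetric. Power sums determine a multiset of numbers of given size. So there are smallest odd $k,l$ with $\psi_k(\xi)\ne0$ and $\psi_l(\eta)\ne0$. Replace $\ell$ by $\tau\ell$. The coefficient of $\tau^{k+l}$ in \eqref{series} is $\psi_k(\xi)\psi_l(\eta)G_{kl}(0,0)\ne0$, a contradiction.

(b) Since $-X_1(\delta)=X_1(-\delta)$, the left side of \eqref{series} has derivative zero at $\delta=0$. For odd $l$, the sum $\psi_l(\eta)$ vanishes at $\delta=0$ and has derivative $2l\sum_j\ell(z_j)\ell(h_j)^{l-1}$ there. Suppose that some $z_j\ne0$. For generic $\ell$ we have $\ell(z_j)\neq0$, and the numbers $\ell(h_j)^2$ are distinct. By the Vandermonde determinant, one of these derivatives is nonzero. If $X_0$ is not symmetric, the lowest power of $\tau$ in the derivative of \eqref{series} gives the same contradiction as in (a).
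\end{proof}

\begin{lemma}\label{lem_circle}
Let $s\le p/2$, and let $A\ne B$ be multisets of $p$ complex numbers of modulus one with $\nu(A,s)=\nu(B,s)$. Then $p=2s$, $B=-A$, and the sum of $A$ is zero.
\end{lemma}
\begin{proof}
List the arguments of $A$ as a nondecreasing sequence $(\theta_j)_{j\in\mathbb Z}$ with $\theta_{j+p}=\theta_j+2\pi$. Put
\[
\beta_j=(\theta_{j+s}+\theta_j)/2,\qquad \alpha_j=(\theta_{j+s}-\theta_j)/2\in[0,\pi].
\]
The window sums $v_j=\sum_{k=j+1}^{j+s}e^{\iu\theta_k}$ satisfy $v_j-v_{j-1}=2\iu e^{\iu\beta_j}\sin\alpha_j$. We claim that $\nu(A,s)$ determines the multiset of pairs $(\beta_j,\sin\alpha_j)$.

If $0<\alpha_j<\pi$, then $v_{j-1}$ and $v_j$ both maximize the component in direction $e^{\iu\beta_j}$ over all $s$-fold sums. Conversely, suppose that the maximum in direction $e^{\iu\beta}$ is attained on a segment. The maximizing subsets consist of all points of an open arc centered at $e^{\iu\beta}$ and some copies of its two endpoints. Their sums are consecutive window sums and form an arithmetic progression. Its steps correspond one-to-one to the indices $j$ with $\beta_j=\beta$ and $0<\alpha_j<\pi$, and they have length $2\sin\alpha_j$.

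The remaining indices come from repeated points. A point $a$ of multiplicity $k>s$ contributes, per period, $k-s$ indices with $\alpha_j=0$ and $e^{\iu\beta_j}=a$. If $k>p-s\ge s$, it also contributes $k-p+s$ indices with $\alpha_j=\pi$ and $e^{\iu\beta_j}=-a$. These points and multiplicities are determined, because $sa$ occurs exactly $\binom ks$ times as an $s$-fold sum. This proves the claim.

Use primes for $B$ and shift its indices so that $\beta_j'=\beta_j$ for all $j$. If $\beta_j=\beta_{j+1}$, then $\alpha_j=\alpha_{j+1}$. So the claim gives $\alpha_j'\in\{\alpha_j,\pi-\alpha_j\}$ for all $j$. Moreover,
\[
\alpha_j+\alpha_{j+s}=\beta_{j+s}-\beta_j=\alpha'_j+\alpha'_{j+s}.
\]
As $A\ne B$, there is a $j$ with $\alpha_j'\ne\alpha_j$. The last display forces $\alpha'_{j+s}\ne\alpha_{j+s}$ and $\alpha_j+\alpha_{j+s}=\pi$, that is, $\theta_{j+2s}=\theta_j+2\pi$. Iterating gives $\theta_{j+2sp}=\theta_j+2\pi p$, while periodicity gives $\theta_{j+2sp}=\theta_j+4\pi s$. Hence $p=2s$.

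Now $A$ is partitioned into the $s$ pairs $e^{\iu(\beta_j\pm\alpha_j)}$. Replacing $\alpha_j$ by $\pi-\alpha_j$ negates a pair. So $B$ arises from $A$ by negating a sublist, and Lemma \ref{lem_flip}(a) gives $B=-A$. Comparing the means of $\nu(A,s)$ and $\nu(B,s)$ shows that the sum of $A$ is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_standard}]
Let $A,B$ be the configurations of $D,D'$. The distributions agree if and only if $\nu(A,s)=\nu(B,s)$. Assume this. Taking means gives $DD^T=D'D'^T$. Passing to complements if necessary, we may suppose that $s\le p/2$.

Let $\rank D\ge3$. All members have trace one, so Lemma \ref{lem_rigid} gives $A_e=B_e$ as sets for every edge. Thus $A$ and $B$ have the same distinct members. Let $P$ be one of them, with multiplicities $k$ and $k'$. The matrix $sP$ occurs $\binom ks=\binom{k'}s$ times as an $s$-fold sum. So $k=k'$ unless $k,k'<s$. Along every edge, the numbers of copies of $P$ used by $A$ and by $B$ change by the same amount, since this amount is determined by the edge vector. If $k,k'<s\le p-s$, these numbers have minimum $0$ and maxima $k$ and $k'$, by Lemma \ref{lem_faces}(ii). Again $k=k'$. Hence $A=B$.

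Let $\rank D\le2$, and choose a plane $E$ that contains the common range of $D$ and $D'$. In orthonormal coordinates on $E$, an atom at angle $\theta/2$ has
\begin{equation}\label{circle}
2P-\Pi_E=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix}.
\end{equation}
We identify it with $e^{\iu\theta}$. Then $J$ acts by negation, and the sum of $A$ is zero exactly when $DD^T=(p/2)\Pi_E$. Lemma \ref{lem_circle} shows that $D'\simeq D$ or \eqref{twin} holds.

Conversely, under \eqref{twin} the members of $B$ are $\Pi_E-P_j$, and $\sum_{j\notin S}(\Pi_E-P_j)=P_S$. So the distributions agree.

Two or four unit complex numbers with sum zero are symmetric. (For four, the sum of the reciprocals vanishes too, so they are the roots of an even polynomial.) Thus \eqref{twin} implies $D'\simeq D$ if $p\le4$. For $p=2s\ge6$, take each cube root of unity twice and add $s-3$ antipodal pairs. The sum is zero and the sum of the cubes is $6$, so this multiset is not symmetric.
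\end{proof}

\subsection{Blind Models of Rank Two}

On symmetric $2\times2$ matrices, $\det$ is a quadratic form of signature $(+,-,-)$. In this subsection, orthogonality and normals refer to its bilinear form $\langle\cdot,\cdot\rangle$. Let $\cV=\{dd^T:0\ne d\in\R^2\}$. We have $\langle P,P\rangle=0$ and $\langle P,Q\rangle\ge0$ for $P,Q\in\cV$. Any three pairwise non-proportional points of $\cV$ are linearly independent.

\begin{lemma}\label{lem_conic}
Let $H$ be the affine plane through three pairwise non-proportional points of $\cV$. Apart from the identity, at most one map of the form $X\mapsto X+T$ or $X\mapsto R-X$ sends these points into $\cV$, and it is determined by $H$. Its vector $T$ or $R$ is normal to $H$. In the second case $-\det$ is a Euclidean form on $R^\perp$, and $\cV\cap H$ lies on a circle with center $R/2$.
\end{lemma}
\begin{proof}
Write $H=\{X:\langle U,X\rangle=1\}$. For a translation with $T\ne0$, the three points satisfy $2\langle P,T\rangle=-\det T$. This forces $\det U\ne0$ and $T=-2U/\det U$. A difference of two points of $\cV$ has nonpositive determinant, so $\det U<0$. For a reflection, $R$ is nonzero and positive semidefinite, and $2\langle P,R\rangle=\det R$. This forces $\det U>0$ and $R=2U/\det U$. Then $\det R>0$, so $-\det$ is positive definite on $R^\perp$. Finally, $R/2\in H$ and $-\det(P-R/2)=\det R/4$ on $\cV\cap H$.
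\end{proof}

In the next two lemmas, $A,B\subset\cV$ are configurations without repetition, $|A|=p$, the distribution $\nu(B,s')$ is a translate of $\nu(A,s)$, and $K=K(A,s)$.

\begin{lemma}\label{lem_polygon}
If $\dim K=2$, then $(B,s')=(A+T,s)$ for some $T$, or $(B,s')=(R-A,p-s)$ for some $R$.
\end{lemma}
\begin{proof}
The sets $A$ and $B$ are the vertex sets of convex polygons in parallel planes. Number $A=(a_j)$ cyclically. The vertices of $K$, in cyclic order, are the $p$ window sums $v_j=a_{j+1}+\dots+a_{j+s}$. Each has probability $1/\binom ps$. Hence $|B|=p$ and $s'\in\{s,p-s\}$. Put $\tilde B=B$ if $s'=s$, and $\tilde B=-B$ otherwise. Then $\nu(\tilde B,s)$ is a translate of $\nu(A,s)$.

Number $\tilde B=(b_j)$ so that its window sums are the corresponding translates of the $v_j$. Then $b_{j+s}-b_j=a_{j+s}-a_j$, and we can define
\[
T_j=b_j-a_j=T_{j+s},\qquad R_j=b_j+a_{j+s}=b_{j+s}+a_j .
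\]
If $T_j$ is constant, we are done. This covers $s=1$ and $s=p-1$, so let $2\le s\le p-2$. We claim that
\begin{equation}\label{either}
T_{j+1}=T_j\quad\text{or}\quad R_{j+1}=R_j\qquad\text{for every }j .
\end{equation}
Put $g=a_{j+s+1}-a_j$ and $h=a_{j+s}-a_{j+1}$, and define $g',h'$ likewise from $\tilde B$. Then $g+h=g'+h'$. Let the functionals $\ell_0$ and $\ell_1$ be minimized exactly on the edges $[v_{j-1},v_j]$ and $[v_j,v_{j+1}]$. Then $\ell_0$ is positive at $g,h,g',h'$, and $\ell_1(g)<0$. So a positive combination $\ell$ of $\ell_0$ and $\ell_1$ satisfies $\ell(g)=0$, and it is minimized only at $v_j$.

The sums with the second smallest value of $\ell$ arise by exchanging a highest point of the window for a lowest point outside it. By convexity, the former can only be $a_{j+1}$ or $a_{j+s}$, and the latter are $a_j$ and $a_{j+s+1}$. As a multiset, these sums are therefore a translate of $\{0,g\}$ or of $\{0,g,h,g+h\}$. Computed from $\tilde B$, they are a translate of $\{0\}$, $\{0,g'\}$, $\{0,h'\}$ or $\{0,g',h',g'+h'\}$. Aligning the points at which $\ell_0$ is smallest gives $g\in\{g',h'\}$. Hence $g'=g$ or $g'=h$, which is \eqref{either}.

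Suppose that $T_{j+1}\ne T_j$ for some $j$. The same holds for $j+s$, so $R_{j+1}=R_j$ and $R_{j+s+1}=R_{j+s}$. Since $R_{j+s}-R_j=a_{j+2s}-a_j$, it follows that $a_{j+2s+1}-a_{j+2s}=a_{j+1}-a_j$. Different oriented sides of a convex polygon are different vectors. So $p=2s$ and $\tilde B=B$.

The reflection $X\mapsto R-X$ with $R=R_j$ sends $a_j,a_{j+1},a_{j+s},a_{j+s+1}$ into $\cV$. By \eqref{either} and Lemma \ref{lem_conic}, every index $k$ satisfies $T_k=0$ or $R_k=R$. Thus each pair $\{a_k,a_{k+s}\}$ is either kept or reflected. Lemma \ref{lem_flip}(a), with origin $R/2$, gives $B=A$ or $B=R-A$.
\end{proof}

\begin{lemma}\label{lem_solid}
If $\dim K=3$, then $(B,s')=(A,s)$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem_faces}(i), we can apply Lemma \ref{lem_polygon} to the data $(A_F,n)$ and $(B_F,n')$ of each facet $F$. Call $F$ \emph{fixed} if these data agree. Otherwise call it \emph{hyperbolic} or \emph{elliptic} according to whether they are related by a translation or by a reflection. In each case the map in question carries $A_e$ to $B_e$ for every edge $e$ of $F$.

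For an edge with $A_e=\{a,a'\}$ and $B_e=\{b,b'\}$, put
\[
T(e)=(b+b'-a-a')/2,\qquad R(e)=(b+b'+a+a')/2 .
\]
These vectors are orthogonal, because $\det(a+a')=-\det(a-a')=-\det(b-b')=\det(b+b')$. A fixed facet has $T(e)=0$ on all its edges. A hyperbolic facet has the normal $T(e)\ne0$, and an elliptic facet has the normal $R(e)$. Adjacent facets are not parallel, so we obtain three rules.
\begin{enumerate}
\item Every neighbor of a hyperbolic facet is elliptic, and the two normals are orthogonal.
\item No two elliptic facets are adjacent.
\item Across an edge $e$ of an elliptic facet lies a hyperbolic facet, unless $T(e)=0$. The latter means that $A_e$ is a diameter of the circle in Lemma \ref{lem_conic}.
\end{enumerate}

Suppose that there is an elliptic facet $F$, with normal $R$. We measure angles in $F$ with $-\det$. If all its edges came from diameters, then $A_F$ would be symmetric about $R/2$ and $|A_F|=2n$, so $F$ would be fixed. Hence some edge $e$ of $F$ borders a hyperbolic facet $G$. The normal $T$ of $G$ is parallel to $F$ and perpendicular to $e$.

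Let $v$ be an endpoint of $e$, and let $F'\neq F$ be the elliptic facet across the other edge of $G$ at $v$. By rule 1, the planes of $F$ and $F'$ meet in the line $v+\R T$. So $F$ lies on one side of this line, and its angle at $v$ is at most $90^\circ$. A right angle would put an edge of $F$ into $F'$, against rule 2. Thus the angles of $F$ at both ends of $e$ are acute.

The ends of $e$ are therefore the unique minimum and maximum on $F$ of the coordinate along $e$. They are the sums of the $n$ lowest and of the $n$ highest points of $A_F$. These two sets differ by $\min(n,|A_F|-n)$ exchanges, whereas the ends of an edge differ by one. So $n\in\{1,|A_F|-1\}$, and $F$ is congruent to the inscribed polygon $\conv A_F$. At most one side of such a polygon is a diameter. Hence $F$ has a vertex at which both edges border hyperbolic facets $G_1,G_2$.

Take this vertex as origin. Use coordinates $(x,z)$, with $x\in R^\perp$ and $z$ along $\pm R$, such that $z\ge0$ on $K$. Let $u_1,u_2$ be the unit vectors along the two edges of $F$. By rule 1, $G_i$ lies in the span of $u_i$ and $R$. So its second edge at the origin has a direction $w_i=(c_iu_i,1)$. The vectors $w_1$ and $(u_1,0)$ lie in the same closed half-space bounded by the plane of $G_2$. Thus $c_1\ge0$, and likewise $c_2\ge0$.

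The elliptic facet across the edge $w_i$ is parallel to the normal of $G_i$. Its plane is therefore $u_i\cdot x=c_iz$, and $u_i\cdot x\ge c_iz$ on $K$. Applied to $w_2$ and $w_1$, these inequalities give $c_2\,u_1\cdot u_2\ge c_1$ and $c_1\,u_1\cdot u_2\ge c_2$. As $u_1\cdot u_2<1$, we get $c_1=c_2=0$. So $G_1$ and $G_2$ share an edge, against rule 1.

There are thus no elliptic facets, and by rule 1 no hyperbolic ones. Hence $A_e=B_e$ for every edge, and we conclude as in the proof of Theorem \ref{thm_blind}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_blind}(b)]
By Lemma \ref{lem_indep}, the translate of $\nu(A,s)$ by $C$ equals that of $\nu(B,s')$ by $C'$. The differences of $A$ and of $B$ span the same space. So $D$ and $D'$ have the same range, which we identify with $\R^2$. If $\dim K=1$, both configurations have two points, $s=s'=1$, and $B$ is a translate of $A$. Otherwise Lemma \ref{lem_polygon} or \ref{lem_solid} applies.

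Unless $(B,s')=(A,s)$, we obtain $M\ne0$ with either $P_j'=M-P_j$ and $s'=p-s$, or $P_j'=P_j-M$ and $s'=s$. If $M=P_j\pm P_j'$ had rank one, all $d_j$ would be parallel. So $M$ is invertible. It is positive definite in the first case and indefinite in the second. The identity $0=\det(M-P_j)=(1-d_j^TM^{-1}d_j)\det M$ puts the atoms on the conic. In the two cases, respectively,
\[
P'_{S^c}=P_S+(p-s)M-DD^T,\qquad P'_S=P_S-sM .
\]
This gives the formulas for $C'$, and shows that they imply equal distributions.

For the converse it remains to see that the $P'_j$ come from a simple dictionary. Choose a basis in which $M=I$ or $M=\operatorname{diag}(1,-1)$. If $d_j=(a,b)^T$, then $d_j'=(-b,a)^T$ in the first case and $d_j'=(b,a)^T$ in the second.
\end{proof}

\subsection{The Minimax Risk}

We return to the standard model and write $\varphi_D$ for the characteristic function.

\begin{lemma}\label{lem_diff}
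Let $D\in\cD$ be simple. Suppose that the derivative of $\varphi_D$ along a nonzero tangent vector $(v_1,\dots,v_p)$ of $\cD$ vanishes identically. Then $p=2s\ge6$, and $D$ consists of $s$ orthonormal bases of one plane.
\end{lemma}
\begin{proof}
We have $v_j\perp d_j$. Put $Z_j=d_jv_j^T+v_jd_j^T$ and $Z_S=\sum_{j\in S}Z_j$. By Lemma \ref{lem_indep},
\begin{equation}\label{lin}
\sum_{S:\,P_S=X}Z_S=0\qquad\text{for every matrix }X .
\end{equation}
Summing over $X$ gives $\sum_jZ_j=0$. A vertex of $K(A,s)$ comes from a single set $S$, which therefore has $Z_S=0$. Call $i$ and $j$ \emph{partners} if $A_e=\{P_i,P_j\}$ for some edge $e$. Partners satisfy $Z_i=Z_j$, that is, $(d_i^Tt)(v_i^Tt)=(d_j^Tt)(v_j^Tt)$ for all $t$. If $v_i\ne0$, this forces $d_j$ to be parallel to $v_i$. So an index $i$ with $v_i\ne0$ has exactly one partner $j$, and $d_j\perp d_i$. Fix such $i$ and $j$.

Let $E$ be any plane through $d_i$ that contains $q\ge2$ atoms. We show that it contains $d_j$. Quadratic forms $f$ act as linear functionals on symmetric matrices through $dd^T\mapsto f(d)$. Consider $f_\lambda=f_0+\lambda\operatorname{dist}(\cdot,E)^2$, where $f_0$ is a generic quadratic form vanishing on $E$. As $\lambda$ varies, the values at the $p-q$ atoms outside $E$ change sign one at a time. Indeed, for two such atoms there is a product of linear forms that vanishes on $E$ and at one atom but not at the other. Choose $\lambda$ so that exactly $\min(s-1,p-q)$ of these values are negative and none is zero. The minimizing subsets then use $n=\max(1,s-p+q)<q$ atoms of $E$. So $f_\lambda$ defines a face $F$ for which $A_F$ consists of the atoms in $E$. By Lemma \ref{lem_faces}(iii), applied to $A_F$, the index $i$ has a partner in $E$.

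It follows that all atoms lie in $\spn(d_i,d_j)$. Number them cyclically on the circle \eqref{circle}. The partners of $i$ are $i\pm s$, so $p=2s$. The atoms now split into $s$ pairs of partners. Each pair has a common matrix $Z$, which is zero unless the pair is antipodal on the circle.

Take the center of the circle as origin. Let $X_1(\delta)$ consist of the points $P_k+\delta Z_k$ of the antipodal pairs, and $X_0$ of the other points. By \eqref{lin} and $\sum_kZ_k=0$, Lemma \ref{lem_flip}(b) applies, and $X_0$ is symmetric. So the whole configuration is symmetric, which means that $D$ consists of $s$ orthonormal bases. A nonzero $Z$ determines its pair, since in the plane the form $t^TZt$ vanishes exactly along the two atoms. The nonzero matrices of different pairs are thus not proportional. They sum to zero, so there are at least three of them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_risk}]
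As in \cite{Peng}, we use minimum distance estimation from empirical cosine means. Let $\|\cdot\|$ be the $L^2$ norm for the standard Gaussian measure on $\R^m$. The map $D\mapsto\varphi_D$ is continuously differentiable in this norm, because its pointwise derivatives are bounded by polynomials in $t$, locally uniformly in $D$. The function $\widehat\varphi(t)=N^{-1}\sum_k\cos(t^Ty_k)$ satisfies $\expect\|\widehat\varphi-\varphi_D\|^2\le1/N$. Let $\widehat D$ be a measurable minimizer of $\|\widehat\varphi-\varphi_{D'}\|$ over the compact parameter set in question. By the triangle inequality,
\begin{equation}\label{mindist}
\expect\|\varphi_{\widehat D}-\varphi_D\|^2\le4/N .
\end{equation}

(a) If $D_0$ is not exceptional, Lemma \ref{lem_diff} shows that $D\mapsto\varphi_D$ is an immersion of $\cD$ at $D_0$. Hence there are $c>0$ and $r_0\in(0,1]$ with
\begin{equation}\label{lip}
\|\varphi_D-\varphi_{D'}\|\ge c\,\fro{D-D'}\qquad\text{for }D,D'\in\cX(D_0,r_0).
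\end{equation}
With \eqref{mindist}, this gives $\varepsilon\le4/(c^2N)$ for $r\le r_0$. For the lower bound, choose $D\in\cD$ with $\fro{D-D_0}^2=\Delta:=\min\{r^2,p/(Ns\,\mathrm{SNR})\}$. Even if the coefficients are revealed, the Kullback--Leibler divergence between the two sample distributions is only $Ns\,\mathrm{SNR}\,\Delta/(2p)\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Le Cam's two-point bound gives $\varepsilon\ge\Delta/8$.

Now let $D_0$ be exceptional, so that its atoms are the points $\pm a_1,\dots,\pm a_s$ of the circle \eqref{circle}. Let $D(\delta)$ arise by rotating the two atoms of the $j$th basis through the angles $\delta_j$ and $-\delta_j$. Its points are $a_je^{2\iu\delta_j}$ and $-a_je^{-2\iu\delta_j}$, so $JD(\delta)\simeq D(-\delta)$. By Theorem \ref{thm_standard}, $D(\delta)$ and $D(-\delta)$ generate the same distribution whenever $\sum_ja_j\sin2\delta_j=0$.

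Since $s\ge3$, there is a real vector $\lambda$ with $\sum_j\lambda_ja_j=0$ and $\max_j|\lambda_j|=1$. Put $\delta_j=\frac12\arcsin(\tau\lambda_j)$. As $\tau$ runs from $0$ to $1$, the quantity $\fro{D(\pm\delta)-D_0}^2=8\sum_j\sin^2(\delta_j/2)$ runs from $0$ to at least $4-2\sqrt2>1$. Choose $\tau$ so that it equals $r^2$. Any estimator has the same distribution under both dictionaries, so
\[
\varepsilon\ge\tfrac14\fro{D(\delta)-D(-\delta)}^2=8\sum_j\sin^2(\delta_j/2)\cos^2(\delta_j/2)\ge r^2(1-r^2/8).
\]
The estimator $\widehat D=D_0$ gives $\varepsilon\le r^2$.

(b) If $p=2s\ge6$, an inequivalent pair from Theorem \ref{thm_standard} gives $\varepsilon_1\ge\rho(D,D')^2/4$ for all $N$. Otherwise, by that theorem and compactness, for each $\eta>0$ there is a $c_\eta>0$ such that $\rho(D,D')\ge\eta$ implies $\|\varphi_D-\varphi_{D'}\|\ge c_\eta$. Since $\rho^2\le4p$, \eqref{mindist} yields $\varepsilon_1\le\eta^2+16p/(c_\eta^2N)$. Thus $\varepsilon_1\to0$.

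For $\mu<1$, suppose that $\|\varphi_D-\varphi_{D'}\|/\rho(D,D')\to0$ along a sequence of inequivalent pairs in $\cD_\mu$. We may take $\rho(D,D')=\fro{D-D'}$. By the preceding paragraph, a subsequence of both $D$ and $D'$ converges to one dictionary in $\cD_\mu$. This dictionary is simple and not exceptional, which contradicts \eqref{lip}. So the ratio is bounded below, and \eqref{mindist} gives $\varepsilon_\mu=O(1/N)$.
\end{proof}

\section{Numerical Examples}\label{sec_examples}

The following examples are exact and can be checked by hand.

For a smallest instance of \eqref{twin}, take $m=2$, $p=6$ and $s=3$, with atoms at the angles
\[
D:\ 0^\circ,15^\circ,60^\circ,75^\circ,120^\circ,135^\circ,\qquad
D':\ 30^\circ,45^\circ,90^\circ,105^\circ,150^\circ,165^\circ .
\]
These dictionaries have no atom in common, but they produce the same twenty covariance matrices. Here $\rho(D,D')^2=12(1-\cos15^\circ)$, so $\varepsilon_1>0.1$ for all $N$ and every SNR.

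For \eqref{hyp}, take $s=2$ and the atoms $(1,6)$, $(2,3)$, $(3,2)$, $(6,1)$. With noise covariance $\left(\begin{smallmatrix}13&-12\\-12&13\end{smallmatrix}\right)$ they generate the same data as the atoms $(1,-6)$, $(2,-3)$, $(3,-2)$, $(6,-1)$ with noise covariance $\left(\begin{smallmatrix}13&12\\12&13\end{smallmatrix}\right)$.

The experiments of \cite{JEG14} use the union of the standard and Hadamard bases of $\R^8$, with $s=2$. By Theorems \ref{thm_standard} and \ref{thm_risk}, this dictionary is identifiable, with local risk $\Theta(1/N)$, for every $s\le15$. This includes $s=8$, where it is a tight frame with $p=2s$. The reflected matrices $I/4-P_j$ then have the same $s$-fold sums as the $P_j$, but they are not of rank one.

The classification depends on the coefficients being Gaussian. With random signs as coefficients and $s=2$, the standard and Hadamard bases of $\R^4$ both produce the $24$ vectors $\pm e_i\pm e_j$ (cf.\ \cite[Proposition 4.8]{AV}).

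\section{Conclusion}

In the sparse Gaussian model of \cite{JEG14}, the quarter turn of a planar tight frame at $p=2s$ is the only ambiguity besides signs and permutations. Around a simple dictionary it is also the only obstacle to a local minimax risk of order $1/N$. From rank three on, a simple dictionary is determined by the convex hull of the mixture covariances alone, which is why the other model parameters need not be known. Two questions remain open: the blind problem in rank two with non-uniform supports, and the corresponding classification for complex dictionaries.

\begin{thebibliography}{99}\small
\bibitem{JEG14} A. Jung, Y. C. Eldar, and N. G\"ortz, ``Performance limits of dictionary learning for sparse coding,'' in \emph{Proc. EUSIPCO}, 2014, arXiv:1402.4078.
\bibitem{JEG16} A. Jung, Y. C. Eldar, and N. G\"ortz, ``On the minimax risk of dictionary learning,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016, arXiv:1507.05498.
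\bibitem{SBS} Z. Shakeri, W. U. Bajwa, and A. D. Sarwate, ``Minimax lower bounds on dictionary learning for tensor data,'' arXiv:1608.02792.
\bibitem{GTC} P. Georgiev, F. Theis, and A. Cichocki, ``Sparse component analysis and blind source separation of underdetermined mixtures,'' \emph{IEEE Trans. Neural Netw.}, vol. 16, 2005.
\bibitem{AEB} M. Aharon, M. Elad, and A. M. Bruckstein, ``On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them,'' \emph{Linear Algebra Appl.}, vol. 416, 2006.
\bibitem{HS} C. J. Hillar and F. T. Sommer, ``When can dictionary learning uniquely recover sparse data from subsamples?'' arXiv:1106.3616.
\bibitem{GH} C. J. Garfinkle and C. J. Hillar, ``On the uniqueness and stability of dictionaries for sparse representation of noisy signals,'' arXiv:1606.06997.
\bibitem{GJB} R. Gribonval, R. Jenatton, and F. Bach, ``Sparse and spurious: dictionary learning with noise and outliers,'' arXiv:1407.5155.
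\bibitem{Schnass} K. Schnass, ``Local identification of overcomplete dictionaries,'' arXiv:1401.6354.
\bibitem{BKS} B. Barak, J. A. Kelner, and D. Steurer, ``Dictionary learning and tensor decomposition via the sum-of-squares method,'' arXiv:1407.1543.
\bibitem{EK} J. Eriksson and V. Koivunen, ``Identifiability, separability, and uniqueness of linear ICA models,'' \emph{IEEE Signal Process. Lett.}, vol. 11, 2004.
\bibitem{Peng} G.-J. Peng, ``Separation-dependent inverse stability and minimax calibration of Bernoulli--Gaussian dictionaries,'' arXiv:2612.26997.
\bibitem{YS} S. J. Yakowitz and J. D. Spragins, ``On the identifiability of finite mixtures,'' \emph{Ann. Math. Statist.}, vol. 39, 1968.
\bibitem{Fomin} D. V. Fomin, ``Is the multiset of $n$ integers uniquely determined by the multiset of its $s$-sums?'' arXiv:1709.06046.
\bibitem{SS} J. L. Selfridge and E. G. Straus, ``On the determination of numbers by their sums of a fixed order,'' \emph{Pacific J. Math.}, vol. 8, 1958.
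\bibitem{IK} J. E. Isomurodov and K. P. Kokhas, ``A set of 12 numbers is not determined by its set of 4-sums,'' arXiv:1702.04166.
\bibitem{EVW} H. Edelsbrunner, P. Valtr, and E. Welzl, ``Cutting dense point sets in half,'' \emph{Discrete Comput. Geom.}, vol. 17, 1997.
\bibitem{AW} A. Andrzejak and E. Welzl, ``In between $k$-sets, $j$-facets, and $i$-faces: $(i,j)$-partitions,'' \emph{Discrete Comput. Geom.}, vol. 29, 2003.
\bibitem{AV} P. Awasthi and A. Vijayaraghavan, ``Towards learning sparsely used dictionaries with arbitrary supports,'' arXiv:1804.08603.
\end{thebibliography}

\end{document}
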